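# THE h-INDEX OF A USER HISTORY: DIMENSION-FREE ESTIMATION OF SEMANTIC DIVERSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accounts driven by large language models (LLMs) can be recognized by how tightly their word representations cluster. The CDetect method measures this with a diversity score, computed from a $K$-component mixture of von Mises–Fisher distributions on the unit sphere of $\mathbb R^d$. Its error bound grows with $d$, does not vanish under Zipfian word counts, and requires a locally strongly convex likelihood. We show that the effective sample size is an *h-index*: the largest $h$ such that $h(\Delta+1)$ words each occur at least $h$ times, where $\Delta$ bounds the dependence between words. Under the original assumptions, we strengthen the CDetect bound and obtain error $O(h^{-1/2})$. We then give an estimator, based on one eigendecomposition and one convex program, that needs no regularity of the likelihood. For mixtures with concentrations of order $d$ and $K^2\le\min(d,h)$, its relative error is $O(h^{-1/2})$. The constant does not depend on the dimension, the number of components, their weights or their separation. Lower bounds match this rate for every count profile in fixed dimension, and uniformly in the dimension for equal counts and $K\ge2$. In fixed dimension, the rate is attainable uniformly over $K$-component mixtures if and only if $K\le d$.

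## 1 INTRODUCTION

Social-media accounts operated by LLMs are hard to identify from single posts, so a detector has to pool evidence over a whole history. CDetect (Anonymous, 2027) averages the contextual embeddings of each word into one direction and fits a mixture of von Mises–Fisher distributions (movMF) to these directions. It thresholds the score $D=\sum_k\pi_k/\kappa_k$, where $\pi_k$ are the weights and $\kappa_k$ the concentrations.

The main theorem of that paper states that, with probability at least $1-\delta$,

$$|\widehat D-D^\star|\le C\left\{\sqrt{\frac{(\Delta+1)\{Kd\log N+\log(4/\delta)\}}{N}}+\sqrt{\frac{d\log(4dN/\delta)}{n_{\rm eff}}}\right\}.\tag{1}$$

Here $N$ is the vocabulary size, $n_{\rm eff}$ is the harmonic mean of the word counts, and $\Delta$ is the maximum degree of a dependency graph on the words.

This guarantee has three limitations. With a 1024-dimensional encoder, the expression in braces exceeds one unless $n_{\rm eff}>1024$. If half of the words occur once, then $n_{\rm eff}\le2$ however long the history is. Finally, $C$ depends on the inverse curvature of the population likelihood, which is infinite for a user with fewer than $K$ modes.

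The last limitation cannot be removed by estimating the mixture parameters more carefully, because parameters of overlapping components converge slowly (Heinrich & Kahn, 2018). We use a different observation: *the score can be recovered stably from the distances between word directions and a principal subspace, even when neither the components nor the subspace can be recovered.* Our contributions are the following.

- Under the assumptions of (1), we remove $K$, $d$ and $\log N$ from the rate once the sample passes the size at which (1) becomes informative. Fitting only frequent words gives error $O(\sqrt{\log(1/\delta)/h})$ (Theorem 1).
- Our main result removes the regularity assumption. A new estimator has a dimension-free relative error bound, uniformly over mixtures, with an additive term for misspecification (Theorem 2).
- We prove lower bounds that identify $h$ as the effective sample size (Theorem 3).
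- We show that $K\le d$ is the exact range in which the rate $h^{-1/2}$ holds without regularity (Theorem 4).

## 2 RELATED WORK

**Directional mixture models** and their EM algorithm were developed by Banerjee et al. (2005). To our knowledge, (1) is the only earlier finite-sample bound for the diversity score. Jabbar et al. (2026) show that a function of $\kappa>0$ with an unbiased estimator must extend analytically in $\kappa^2$ to zero. This excludes $1/\kappa$. We construct statistics whose expectations bracket $1/\kappa$ and equal it at the true concentrations.

**Mixture estimation without separation** has minimax Wasserstein rate $N^{-1/(4K-2)}$ for strongly identifiable one-parameter families (Heinrich & Kahn, 2018). For Gaussian location mixtures, Doss et al. (2023) obtain $(d/N)^{1/4}+N^{-1/(4K-2)}$ for the mixing law and $\sqrt{d/N}$ for the density. Zhang & Volgushev (2026) obtain parametric rates for linear functionals of the observed law in finite Gaussian and Poisson mixtures. Polynomial majorants from Hermite interpolation, which we use, are classical (Karlin & Studden, 1966) and were applied to mixtures by Wu & Yang (2020). Ho & Nguyen (2016) showed how a differential identity for the kernel slows estimation. The negative half of Theorem 4 uses that mechanism.

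**Spectral methods** project a mixture onto its principal subspace (Vempala & Wang, 2004), and Doss et al. (2023) analyze this step without an eigengap. The closest precedent for our estimator is due to Hsu & Kakade (2013): the average variance of a spherical Gaussian mixture with $K\le d$ is the smallest eigenvalue of its covariance. For a movMF, the analogous eigenvalue is the average of a Bessel ratio and does not determine $D$. We therefore use the whole distribution of the residuals and prove that $D$ is stable under its deconvolution.

**Repeated measurements and word frequencies.** When measurement errors are independent across units, their bias can be corrected (Hahn & Newey, 2004; Beyhum et al., 2026). The assumptions behind (1) allow different words to share their errors, and we keep that generality. The h-index is due to Hirsch (2005), and Popescu (2009) studies its analogue for word frequencies as a descriptive statistic. Our treatment of dependency graphs follows Pemmaraju (2001) and Janson (2004), and our localization arguments follow Bartlett et al. (2005).

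## 3 METHOD

### 3.1 Problem Setup

Let $d\ge2$. A history contains $N$ words with deterministic counts $n_1\ge\dots\ge n_N\ge1$. Word $i$ has occurrences $x_{i1},\dots,x_{in_i}\in\mathbb S^{d-1}$, with average $\bar x_i$ and representative direction $\tilde x_i=\bar x_i/\|\bar x_i\|$. If $\bar x_i=0$, then $\tilde x_i$ is an arbitrary unit vector.

Write $(a)_l=a(a+1)\cdots(a+l-1)$. The moment generating function of one coordinate of a uniform point on $\mathbb S^{k-1}$ is

$$Z_k(\kappa)=\sum_{l\ge0}\frac{(\kappa^2/4)^l}{l!\,(k/2)_l}.$$

A movMF with parameters $\Theta=\{(\pi_k,\mu_k,\kappa_k)\}_{k=1}^K$ has the following density, relative to the uniform law, and diversity score:

$$q_\Theta(x)=\sum_{k=1}^K\pi_k\frac{e^{\kappa_k\langle\mu_k,x\rangle}}{Z_d(\kappa_k)},\qquad D(\Theta)=\sum_{k=1}^K\frac{\pi_k}{\kappa_k}.$$

We also write $q_\Theta$ for the corresponding law.

Fix $0<\alpha<\beta$, and let $\mathcal T_K$ be the set of parameters with all $\kappa_k\in[\alpha d,\beta d]$. Weights may vanish and components may coincide. For fixed $d$, this is an arbitrary compact range of positive concentrations. As $d$ grows, it is the scale on which the mean resultant length of a component stays away from 0 and 1.

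### 3.2 Word Selection

Let $\Delta\le N-1$ be the dependence bound in Assumption 2 below, and define

$$h=\max\{k\ge1:\text{ at least }k(\Delta+1)\text{ words occur at least }k\text{ times}\}.$$

We keep the $M$ most frequent words, where $\Delta+1\le M\le N$. The default is $M=h(\Delta+1)$, whereas CDetect uses $M=N$.

### 3.3 Residual Concentration Modeling

Let $K<d$ and $b=(d-K)/2$. For an orthogonal projection $\Pi$ of rank $K$, define the residual $u_\Pi(x)=\|x-\Pi x\|^2$. Under the uniform law, $u_\Pi$ has distribution $\mathsf B=\mathrm{Beta}(b,K/2)$. Given $u_\Pi$, the directions of $\Pi x$ and $x-\Pi x$ are independent and uniform. Hence a component whose mean direction lies in the range of $\Pi$ has residual law

$$Q_\kappa(du)=\frac{Z_K(\kappa\sqrt{1-u})}{Z_d(\kappa)}\,\mathsf B(du).\tag{2}$$

This law does not involve the mean direction. For a probability measure $G$ on $[\alpha d,\beta d]$, put $Q_G=\int Q_\kappa\,G(d\kappa)$. We compare laws on $[0,1]$ by

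$$\operatorname{dist}(Q,Q')=\int_{-1}^1\left|\int(u-s)_+\,(Q-Q')(du)\right|ds.$$

This distance is at least the absolute difference of the means and at most $2W_1(Q,Q')$. Throughout, $W_1$ is the Wasserstein distance with Euclidean cost.

### 3.4 Diversity Score

**Algorithm 1: Residual-based diversity scoring**

**Require:** directions $\tilde x_1,\dots,\tilde x_M$, an integer $K<d$, and bounds $\alpha,\beta$.

1. Let $\widehat\Pi$ project onto $K$ leading eigenvectors of $\sum_{i\le M}\tilde x_i\tilde x_i^\top$.
2. Let $\widehat Q$ be the empirical law of $u_{\widehat\Pi}(\tilde x_1),\dots,u_{\widehat\Pi}(\tilde x_M)$.
3. Let $\widehat G$ minimize $\operatorname{dist}(\widehat Q,Q_G)$ over all probability measures $G$ on $[\alpha d,\beta d]$.
4. **Return** $\widehat D_{\rm res}=\int\kappa^{-1}\widehat G(d\kappa)$.

Step 3 does not restrict the number of atoms, so it is a convex problem. Appendix A reduces it to finitely many variables.

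## 4 THEORETICAL ANALYSIS

We use the assumptions of Anonymous (2027), restated in our notation.

**Assumption 1 (Stable representative directions).** For each $i$ there is a $\sigma$-field given which $x_{i1},\dots,x_{in_i}$ are independent with common mean $a_i\rho_i$, where $\|\rho_i\|=1$ and $a_i\ge a_0>0$.

**Assumption 2 (Weakly dependent directions).** All $\rho_i$ have the same law $P$. There is a graph on the words, with maximum degree at most $\Delta$, such that disjoint sets of directions joined by no edge are independent.

Neither assumption restricts how the occurrence errors of different words depend on each other. Among our upper bounds, only Theorem 1 uses the third assumption.

**Assumption 3 (Local regularity).** Let $\vartheta\in\mathcal U\subset\mathbb R^p$, with $p=O(Kd)$, be a local parameterization on which the concentrations are bounded away from zero and $D$ is $L_D$-Lipschitz. The score function $s_\vartheta(x)=-\nabla_\vartheta\log q_\vartheta(x)$ has norm at most $B$, is $L_\vartheta$-Lipschitz in $\vartheta$, and is $L_x$-Lipschitz in $x$. For some $\vartheta^\star\in\mathcal U$ and $\lambda>0$,

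$$Ps_{\vartheta^\star}=0,\qquad\langle Ps_\vartheta,\vartheta-\vartheta^\star\rangle\ge\lambda\|\vartheta-\vartheta^\star\|^2\quad\text{for all }\vartheta\in\mathcal U.$$

Here $Pf=\int f\,dP$, and we put $D^\star=D(\vartheta^\star)$. For $\delta\in(0,1)$, define

$$t=\log\frac5\delta,\qquad m=\left\lfloor\frac M{\Delta+1}\right\rfloor,\qquad r_M=\frac1{\sqrt m}+\frac1{a_0M}\sum_{i\le M}\frac1{\sqrt{n_i}}.$$

The two choices of $M$ in Section 3.2 give

$$r_N\le\sqrt{\frac{2(\Delta+1)}N}+\frac1{a_0\sqrt{n_{\rm eff}}},\qquad r_{h(\Delta+1)}\le\frac2{a_0\sqrt h}.\tag{3}$$

At least half of the words have $n_i\ge n_{\rm eff}/2$, so $h\ge\frac14\min\{N/(\Delta+1),n_{\rm eff}\}$. The second bound in (3) is therefore never of larger order than the first.

**Proposition 1 (Dimension-free error of representative directions).** Under Assumption 1, with probability at least $1-e^{-t}$,

$$\frac1M\sum_{i\le M}\|\tilde x_i-\rho_i\|\le\frac{2(1+\sqrt{2t})}{a_0M}\sum_{i\le M}\frac1{\sqrt{n_i}}.$$

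We first apply this to the likelihood fit. As in (1), the fit is taken to be a stationary point in $\mathcal U$.

**Theorem 1 (Error of the likelihood fit).** Suppose Assumptions 1–3 hold and $m\ge C_0(p+t)$, where $C_0$ depends only on $L_\vartheta/\lambda$. With probability at least $1-\delta$, every $\widehat\vartheta\in\mathcal U$ with $\sum_{i\le M}s_{\widehat\vartheta}(\tilde x_i)=0$ satisfies

$$|D(\widehat\vartheta)-D^\star|\le\frac{5L_D(B+2L_x)}\lambda\,\sqrt t\;r_M.$$

With $M=N$, Theorem 1 implies (1). Indeed, if the condition on $m$ fails, then the braces in (1) are bounded below, and (1) holds because $D$ is bounded on $\mathcal U$.

The constants of Assumption 3 can still depend on $d$, and they degenerate as components merge. The next proposition lets us avoid them.

**Proposition 2 (Stability of the diversity score).** There are $c,C>0$, depending only on $\alpha,\beta$, with the following property. Let $K<d$, and put $L=C$ if $K\le cd$ and $L=C^K$ otherwise. If $G,G'$ are probability measures on $[\alpha d,\beta d]$ and $G$ has at most $K$ atoms, then

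$$\left|\int\frac d\kappa\,(G-G')(d\kappa)\right|\le L\operatorname{dist}(Q_G,Q_{G'}).$$

Only one of the two measures has to be discrete, which is why the convex relaxation in Algorithm 1 is valid. We now state the main result.

**Theorem 2 (Dimension-free error without regularity).** Suppose Assumptions 1–2 hold and $K<d$. For each $\Theta\in\mathcal T_K$, with probability at least $1-\delta$,

$$\frac{|\widehat D_{\rm res}-D(\Theta)|}{D(\Theta)}\le C_1\beta L\left\{\sqrt t\,r_M+\frac Km+\frac K{\sqrt{m(d-K)}}+W_1(P,q_\Theta)\right\},\tag{4}$$

where $C_1$ is universal and $L$ is as in Proposition 2. In particular, if $P=q_\Theta$, $M=h(\Delta+1)$ and $K^2\le\min(d,h)$, then

$$\frac{|\widehat D_{\rm res}-D(\Theta)|}{D(\Theta)}\le\frac{C(\alpha,\beta)}{a_0}\sqrt{\frac{\log(5/\delta)}h}.\tag{5}$$

These bounds concern relative error, so they gain nothing from $D$ being of order $1/d$. They remain informative when $d$ is much larger than the number of words. Next we show that $h$ is the right sample size.

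**Theorem 3 (Lower bound).** Let $a_0<1$ and $\delta\le1/8$. There is $c=c(a_0,\alpha,\beta)>0$ such that the following holds for all $d,K,\Delta$ and all counts. For every estimator $\widehat D$ based on all occurrences, some model satisfying Assumptions 1–2, with $P=q_\Theta$ and $\Theta\in\mathcal T_K$, gives

$$\mathbb P\left(\frac{|\widehat D-D(\Theta)|}{D(\Theta)}\ge c\min\left\{1,\sqrt{\frac{\log(1/\delta)}{dh}}\right\}\right)\ge\delta.$$

If $K\ge2$ and the counts are equal, then $dh$ can be replaced by $h$.

Thus (5) is optimal for every count profile when $d$ is fixed. For equal counts and $K\ge2$, it is optimal uniformly in $d$ and $K$. If $c$ may also depend on $d$ and $K$, the models in Theorem 3 can be chosen to satisfy Assumption 3 with fixed constants. The rate $\sqrt{t/h}$ given by Theorem 1 is therefore optimal as well.

**Theorem 4 (Exact range of the number of components).** Fix $d,K,\alpha,\beta$, and consider all models satisfying Assumptions 1–2 with $P=q_\Theta$ and $\Theta\in\mathcal T_K$.

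(a) If $K\le d$, some estimator has error at most $Ca_0^{-1}\sqrt{t/h}$ with probability at least $1-\delta$ in every such model.

(b) If $K>d$, every estimator has error at least $cN^{-1/3}$ with probability at least $1/8$ in some such model. This holds even if the $\rho_i$ are independent and observed exactly, and $h=N$.

The constants $c,C>0$ depend only on $d,\alpha,\beta$.

## 5 EXAMPLES

**Zipfian histories.** Let $n_i=\lfloor N/i\rfloor$. Then $n_{\rm eff}\le2$, so (1) does not tend to zero. In contrast, $h=\lfloor\sqrt{N/(\Delta+1)}\rfloor$, and the minimax rate for fixed $K\le d$ is $((\Delta+1)/N)^{1/4}$.

The fit to all words can be inconsistent for these counts. Take $K=1$, $\Delta=0$, $a_0<1$ and $P=q_\Theta$. Let each word seen once have $x_{i1}=a_0\rho_i+\sqrt{1-a_0^2}\,\omega_i$, with $\omega_i$ drawn independently and uniformly from the unit vectors orthogonal to $\rho_i$. Let all other words be observed exactly. The average of the $\tilde x_i$ tends to $\frac{1+a_0}2\mathbb E\rho_1$. The fitted concentration is a continuous, strictly increasing function of the length of this average, so its limit is too small.

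**Users with one semantic mode.** Suppose $P$ is a single component and we fit $K=2$, the CDetect default. The weights are not identified, so Assumption 3 fails at the true distribution. Bound (5) still applies, and it holds uniformly as a second component appears or separates from the first.

## 6 CONCLUSION

Under the sampling assumptions of CDetect, the h-index of the word counts determines how accurately semantic diversity can be estimated. The residual estimator reaches the rate $h^{-1/2}$ with no dependence on the embedding dimension and no regularity of the likelihood.

The results have limits. Theorem 2 is informative when $P$ is close to a movMF, while Theorem 1 allows arbitrary misspecification but keeps Assumption 3. Word selection needs a bound on $\Delta$ and relies on the common marginal in Assumption 2. For unequal counts, our upper and lower bounds differ by a factor $\sqrt d$, and we do not claim that the terms involving $K$ in (4) are sharp. Theorem 3 uses errors shared between words, so independent errors may allow faster rates. We report no detection experiments.

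## REFERENCES

Anonymous. The geometry of word usage: Training-free detection of LLM-driven social bots. Under review at ICLR, 2027.

A. Banerjee, I. Dhillon, J. Ghosh, and S. Sra. Clustering on the unit hypersphere using von Mises–Fisher distributions. *JMLR*, 2005.

P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.

J. Beyhum, G. Dhaene, C. Pakel, and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.

N. Doss, Y. Wu, P. Yang, and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.

J. Hahn and W. Newey. Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, 2004.

A. Hajnal and E. Szemerédi. Proof of a conjecture of P. Erdős. In *Combinatorial Theory and Its Applications II*, 1970.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

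J. Hirsch. An index to quantify an individual's scientific research output. *PNAS*, 2005.

N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 2016.

D. Hsu and S. Kakade. Learning mixtures of spherical Gaussians: Moment methods and spectral decompositions. In *ITCS*, 2013.

Z. Jabbar, Y. Jiang, and A. Popov. Unbiased estimation of squared concentration in the Fisher–von Mises–Langevin distribution and the impossibility of unbiased concentration. arXiv:2606.04267, 2026.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.

S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

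C. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain Journal of Mathematics*, 1980.

S. Pemmaraju. Equitable colorings extend Chernoff–Hoeffding bounds. In *SODA*, 2001.

I.-I. Popescu. *Word Frequency Studies*. De Gruyter, 2009.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, 2004.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd edition. Cambridge University Press, 1944.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

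## A IMPLEMENTATION DETAILS OF THE RESIDUAL FIT

For unit vectors $x,x'$,

$$u_\Pi(x)-u_\Pi(x')=\langle(\tfrac12I-\Pi)(x-x'),\,x+x'\rangle,$$

so $u_\Pi$ is 1-Lipschitz on the sphere. Lemma 6 below then gives $\operatorname{dist}(Q_\kappa,Q_{\kappa'})\le8|\kappa-\kappa'|/d$. The objective in Step 3 is therefore weakly continuous in $G$, and its minimum is attained.

Restricting $G$ to a grid of mesh $d/\sqrt m$ raises the minimum by at most $8/\sqrt m$. Theorem 2 thus also holds, with a larger $C_1$, for a convex program in $O(\sqrt m)$ variables.

## B PROOFS

Write $P_M$ and $\widetilde P_M$ for the empirical laws of $\rho_1,\dots,\rho_M$ and $\tilde x_1,\dots,\tilde x_M$. Constants $c,C$ may change from line to line.

We use the bounded differences inequality (McDiarmid, 1989) in the following form. If $F$ is a function of independent variables, and changing the $j$th variable changes $F$ by at most $c_j$, then $\mathbb Ee^{\theta(F-\mathbb EF)}\le\exp(\theta^2\sum_jc_j^2/8)$.

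**Lemma 1 (Reduction to independent samples).** Let $M$ variables have a common law and a dependency graph as in Assumption 2, and let $P_M$ be their empirical law. Let $F$ be a convex function of a probability measure. Suppose that, on the empirical law of any i.i.d. sample of size $k\ge m$ from the common law, $F$ has mean at most $A$ and bounded differences $V/k$. Then, for $s>0$,

$$\mathbb P(F(P_M)>A+s)\le e^{-2ms^2/V^2}.$$

*Proof.* A graph of maximum degree at most $\Delta$ can be partitioned into $\Delta+1$ independent sets whose sizes differ by at most one (Hajnal & Szemerédi, 1970). Each set carries an i.i.d. sample of size at least $m$. Its empirical law $P^{(j)}$ satisfies $\mathbb Ee^{\theta(F(P^{(j)})-A)}\le e^{\theta^2V^2/(8m)}$ for $\theta>0$. Since $P_M$ is a convex combination of the $P^{(j)}$ and $e^{\theta F}$ is convex, the same bound holds for $P_M$. Chernoff's inequality finishes the proof. □

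### B.1 Proof of Proposition 1

Let $Y_i=\sqrt{n_i}\,\|\bar x_i-a_i\rho_i\|$. Given the $\sigma$-field in Assumption 1, $Y_i$ has second moment at most 1 and bounded differences $2/\sqrt{n_i}$. Hence $\mathbb Ee^{\theta Y_i}\le e^{\theta+\theta^2/2}$ for $\theta>0$.

By Jensen's inequality, every fixed convex combination of the $Y_i$ satisfies the same bound, whatever their joint law. It therefore exceeds $1+\sqrt{2t}$ with probability at most $e^{-t}$. Take weights proportional to $n_i^{-1/2}$ and use $\|\tilde x_i-\rho_i\|\le2\|\bar x_i-a_i\rho_i\|/a_i$, which also holds when $\bar x_i=0$. □

### B.2 Proof of Theorem 1

Put $v=\vartheta-\vartheta^\star$ and $f_\vartheta(x)=\langle s_\vartheta(x)-s_{\vartheta^\star}(x),v\rangle$. Assumption 3 implies $\|v\|\le B/\lambda$ on $\mathcal U$. Consider the $m$ shells

$$\{\vartheta\in\mathcal U:\ r/2<\|v\|\le r\},\qquad r=2^{-j}B/\lambda,\quad0\le j<m.$$

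On one shell, $|f_\vartheta|\le L_\vartheta r^2$ and $|f_\vartheta-f_{\vartheta'}|\le2L_\vartheta r\|\vartheta-\vartheta'\|$. The shell contains a net of radius $\lambda r/(64L_\vartheta)$ with at most $(1+128L_\vartheta/\lambda)^p$ points. By Lemma 1, $|(P_M-P)f_\vartheta|\le\lambda r^2/16$ at all net points of all shells, except with probability

$$2m\,(1+128L_\vartheta/\lambda)^p\exp\{-m\lambda^2/(512L_\vartheta^2)\}.$$

This is at most $e^{-t}$ when $C_0$ is large. Moving to the nearest net point changes $(P_M-P)f_\vartheta$ by at most $\lambda r^2/16$. So $|(P_M-P)f_\vartheta|\le\lambda r^2/8\le\lambda\|v\|^2/2$ on every shell.

Lemma 1 also gives $\|P_Ms_{\vartheta^\star}\|\le B(1+\sqrt{2t})/\sqrt m$, except with probability $e^{-t}$. Work on these two events and the event of Proposition 1, and let $w=M^{-1}\sum_{i\le M}\|\tilde x_i-\rho_i\|$.

Let $\widehat v=\widehat\vartheta-\vartheta^\star$. If $\|\widehat v\|\le2^{-m}B/\lambda$, the claim is immediate. Otherwise $\widehat\vartheta$ lies in a shell, and $\widetilde P_Ms_{\widehat\vartheta}=0$ gives

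$$\begin{aligned}\lambda\|\widehat v\|^2&\le\langle(P-P_M)s_{\widehat\vartheta},\widehat v\rangle+\langle(P_M-\widetilde P_M)s_{\widehat\vartheta},\widehat v\rangle\\&\le\tfrac\lambda2\|\widehat v\|^2+(\|P_Ms_{\vartheta^\star}\|+L_xw)\|\widehat v\|.\end{aligned}$$

Thus $\|\widehat v\|\le2\lambda^{-1}(B+2L_x)(1+\sqrt{2t})\,r_M$. Multiply by $L_D$ and use $2(1+\sqrt{2t})\le5\sqrt t$. □

### B.3 Proof of Proposition 2

In this subsection, constants depend only on $\alpha,\beta$. Put $\nu=d/2$, $z=(\kappa/d)^2$ and $J=[\alpha^2,\beta^2]$. Let $\Omega\subset\mathbb C$ be the closed $\alpha^2/2$-neighborhood of $J$. On $\Omega$ we have $\operatorname{Re}z\ge\alpha^2/2$ and $|z|\le2\beta^2$.

For $\psi\in L^1(\mathsf B)$, let $T\psi(z)=\int\psi\,dQ_{d\sqrt z}$. For $\psi\in C^2[0,1]$, let $\|\psi\|_*=\max\{|\psi'(0)|,\sup|\psi''|\}$. Taylor's formula $\psi(u)=\psi(0)+\psi'(0)u+\int_0^1\psi''(s)(u-s)_+\,ds$ gives

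$$\left|\int\psi\,d(Q-Q')\right|\le\|\psi\|_*\operatorname{dist}(Q,Q').\tag{6}$$

Our aim is to bracket $z^{-1/2}=d/\kappa$ between functions $T\psi^\pm$ with small $\|\psi^\pm\|_*$.

We use the product formula for Bessel functions (Watson, 1944, Chapter 15): for $k\ge1$,

$$Z_k(\kappa)=\prod_{l\ge1}\left(1+\kappa^2/j_{k/2-1,l}^2\right),\tag{7}$$

where $j_{k/2-1,l}$ are the positive zeros of the Bessel function of order $k/2-1$. In particular, (2) extends $T\psi$ analytically to $\operatorname{Re}z>0$. Define

$$F_j(z)=Z_{d+2j}(d\sqrt z)=\sum_{l\ge0}\frac{(\nu^2z)^l}{l!\,(\nu+j)_l},\qquad g_j=\frac{\nu^j}{(\nu)_j}\frac{F_j}{F_0},\qquad e_j(u)=\frac{\nu^ju^j}{(b)_j}.$$

**Lemma 2 (Residual moments).** For $j\ge0$, we have $Te_j=g_j$ and

$$zg_{j+2}=g_j-(1+j/\nu)g_{j+1}.\tag{8}$$

On $\Omega$, we have $|1/g_{4K}|\le C^K$ and $|F_0|\ge e^{\gamma d}$, where $\gamma=\frac12\log(1+\alpha^2/2)$.

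*Proof.* The measure $u^j\mathsf B(du)$ equals $(b)_j/(\nu)_j$ times $\mathrm{Beta}(b+j,K/2)$. Since (2) has total mass one in dimension $d+2j$, this gives $Te_j=g_j$. Comparing coefficients gives

$$F_j-F_{j+1}=\frac{\nu^2z\,F_{j+2}}{(\nu+j)(\nu+j+1)},\qquad F_j'=\frac{\nu^2}{\nu+j}F_{j+1}.$$

The first identity is (8). The second shows that $R_j:=g_{j+1}/g_j$ equals $F_j'/(\nu F_j)$. By (7), $R_j(z)=\nu^{-1}\sum_l(z+\zeta_{jl})^{-1}$ with all $\zeta_{jl}>0$. Hence $|R_j(z)|\le R_j(0)=\nu/(\nu+j)\le1$ for $\operatorname{Re}z\ge0$.

Dividing (8) by $g_{j+1}$ gives $1/R_j=1+j/\nu+zR_{j+1}$. For $j<4K<8\nu$, this has modulus at most $9+|z|$. Taking the product over $j<4K$ bounds $1/g_{4K}$.

For real $x\ge0$, the same identity gives $(\log F_0)'(x)=\nu R_0(x)\ge\nu/(1+x)$, so $F_0(x)\ge(1+x)^\nu$. Finally, (7) gives $|F_0(z)|\ge F_0(\operatorname{Re}z)$ on $\Omega$. □

**Lemma 3 (One-sided interpolation).** Let $\phi$ be analytic near $\Omega$ and real on $J$, with $|\phi|\le\epsilon$ on $\Omega$. For any $z_1,\dots,z_K\in J$, there are polynomials $\psi^\pm$ with $\|\psi^\pm\|_*\le\epsilon C^K$ such that $T\psi^-\le\phi\le T\psi^+$ on $J$, with equality at every $z_k$.

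*Proof.* Put $f=\phi/g_{4K}$. By Lemma 2 and Cauchy's estimate, there is $A\le\epsilon C^K$ such that $|f^{(l)}|/l!\le A$ on $J$ for all $l\le2K$.

Let $H$ be the Hermite interpolant of $f$ at $z_1,z_1,\dots,z_K,z_K$, counted with multiplicity. Every divided difference of $f$ on $J$ of order at most $2K$ is bounded by $A$. Newton's formula therefore shows that the absolute coefficients of $H$ sum to at most $AC^K$, and that $|f-H|\le A\prod_k(z-z_k)^2$ on $J$. Define

$$H^\pm=H\pm A\prod_k(z-z_k)^2.$$

These polynomials have degree at most $2K$ and absolute coefficient sum at most $\epsilon C^K$. Since $g_{4K}>0$ on $J$, the functions $H^\pm g_{4K}$ bracket $\phi$ on $J$ and equal it at the nodes.

For $l\le2K$, applying (8) $l$ times writes $z^lg_{4K}$ as a combination of $g_0,\dots,g_{4K}$ with absolute coefficient sum at most $10^l$. Expand $H^\pm g_{4K}$ in this way and replace each $g_j$ by $e_j$. This defines $\psi^\pm$ with $T\psi^\pm=H^\pm g_{4K}$.

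It remains to bound $\|e_j\|_*\le j^2\nu^j/(b)_j$ by $C^K$ for $j\le4K$. If $K\le d/2$, then $\nu^j/(b)_j\le2^j$. Otherwise, $(b)_j\ge(1/2)_j\ge j!/2^j$ gives $\nu^j/(b)_j\le d^j/j!\le e^d\le e^{2K}$. □

To remove the factor $C^K$, we apply Lemma 3 only to an exponentially small remainder.

**Lemma 4 (A nearly unbiased statistic).** If $K\le cd$, there is $\psi_1\in C^2[0,1]$ with $\|\psi_1\|_*\le C$ and $|z^{-1/2}-T\psi_1(z)|\le Ce^{-\gamma d/4}$ on $\Omega$.

*Proof.* Define the nonnegative series

$$\psi_0=\sum_{l\ge0}c_le_{l+1},\qquad c_l=\frac{(1/2)_l\,(\nu-1/2)_l}{l!\,\nu^l}.$$

By monotone convergence, $T\psi_0=\sum_lc_lg_{l+1}$ for real $z\ge0$. This sum does not depend on $K$, so we may evaluate it with $K=1$.

In that case $b=\nu-1/2$ and $u=1-y^2$, where $y$ has density proportional to $e^{\kappa y}w(y)$ with $w(y)=(1-y^2)^{b-1}$. The binomial series gives

$$\psi_0(u)=\nu\sum_{l\ge0}\frac{(1/2)_l}{l!}\frac{u^{l+1}}{b+l}=\nu u^{1-b}\int_0^u\frac{v^{b-1}}{\sqrt{1-v}}\,dv=\frac d{w(y)}\int_{|y|}^1w(s)\,ds.$$

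Let $Y$ be one coordinate of a uniform point on $\mathbb S^{d-1}$. Fubini's theorem yields

$$T\psi_0(z)=\frac d\kappa\,\frac{\mathbb E\sinh(\kappa|Y|)}{\mathbb E\cosh(\kappa|Y|)}=z^{-1/2}\left(1-\frac{\mathbb Ee^{-d\sqrt z\,|Y|}}{F_0(z)}\right).\tag{9}$$

At $z=0$, the same computation gives $\int\psi_0\,d\mathsf B=d\,\mathbb E|Y|\le d$. Both identities therefore hold for every $K<d$. By analyticity, (9) holds on $\Omega$, where Lemma 2 gives $|T\psi_0-z^{-1/2}|\le Ce^{-\gamma d}$.

Choose $s_0\in(0,1/4]$ with $2\beta\sqrt{s_0}\le\gamma/2$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to 1 on $[0,1-2s_0]$ and to 0 on $[1-s_0,1]$. Put $\psi_1=\chi\psi_0$. For $u\ge1-2s_0$ and $z\in\Omega$,

$$\left|Z_K\big(d\sqrt{z(1-u)}\big)\right|\le e^{2\beta d\sqrt{s_0}}\le e^{\gamma d/2}.$$

Hence $|T(\psi_0-\psi_1)|\le de^{-\gamma d/2}$ on $\Omega$, which proves the approximation bound.

The coefficient of $u^{l+1}$ in $\psi_0$ is at most $(\nu/b)^{l+1}$. If $K\le s_0d/2$, then $\nu/b\le(1-s_0/2)^{-1}$. So $\psi_0$ and its first two derivatives are bounded on $[0,1-s_0]$ by a constant depending only on $s_0$. Thus $\|\psi_1\|_*\le C$. □

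We now prove the proposition. Choose nodes $z_k=(\kappa_k/d)^2$ covering the atoms of $G$. Lemma 3 with $\phi=z^{-1/2}$ gives $\psi^\pm$ such that $T\psi^-\le z^{-1/2}\le T\psi^+$ on $J$, with equality at the nodes, and $\|\psi^\pm\|_*\le C^K$.

If $K\le cd$, apply Lemma 3 instead to $\phi=z^{-1/2}-T\psi_1$ and add $\psi_1$ to both polynomials. This gives brackets with the same properties and $\|\psi^\pm\|_*\le C+C^Ke^{-\gamma d/4}$. The right side is bounded when $c$ is small enough.

In either case, (6) gives

$$\int\frac d\kappa\,(G'-G)(d\kappa)\le\int\psi^+\,d(Q_{G'}-Q_G)\le L\operatorname{dist}(Q_G,Q_{G'}).$$

Using $\psi^-$ gives the corresponding lower bound. □

### B.4 Proof of Theorem 2

Constants in this subsection are universal. Write $q=q_\Theta$, $G=\sum_k\pi_k\delta_{\kappa_k}$ and $d'=d-K$. Let $\Pi_\star$ be a rank-$K$ projection whose range contains every $\mu_k$, and write $u_\star=u_{\Pi_\star}$. For a law $R$ on the sphere, let $R^\Pi$ be the law of $u_\Pi$ under $R$. Then $q^{\Pi_\star}=Q_G$. Define the excess reconstruction risk $\mathcal E(\Pi)=q(u_\Pi-u_\star)$.

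**Lemma 5 (Excess risk equals transport cost).** For every rank-$K$ projection $\Pi$, we have $W_1(q^\Pi,Q_G)=\mathcal E(\Pi)$.

*Proof.* Consider one component and let $\eta=\kappa\mu$. As in the derivation of (2), the density of its residual law under $\Pi$, relative to $Q_\kappa$, is

$$\frac{Z_K(\|\Pi\eta\|\sqrt{1-u})}{Z_K(\|\eta\|\sqrt{1-u})}\;Z_{d'}(\|\eta-\Pi\eta\|\sqrt u).$$

By (7) and $\|\Pi\eta\|\le\|\eta\|$, both factors are nondecreasing in $u$. The residual law therefore stochastically dominates $Q_\kappa$. Mixing preserves this order. For stochastically ordered laws on the line, $W_1$ equals the difference of the means. □

**Step 1: Coupling.** Using an optimal coupling of $P$ and $q$, with independent randomization for each word, attach to $\rho_i$ a point $\rho_i'$ with law $q$. The pairs $(\rho_i,\rho_i')$ have the same dependency graph. Let $q_M$ be the empirical law of $\rho_1',\dots,\rho_M'$. By Lemma 1 and Proposition 1, except with probability $2e^{-t}$,

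$$w:=\frac1M\sum_{i\le M}\|\tilde x_i-\rho_i'\|\le W_1(P,q)+C\sqrt t\,r_M.\tag{10}$$

**Step 2: A localized empirical process.** Put $\varepsilon=\sqrt{t/m}+K/m+K/\sqrt{md'}$. For a law $R$, define

$$\Phi_\Pi(R)=\int_{-1}^1\big|(R-q)\{(u_\Pi-s)_+-(u_\star-s)_+\}\big|\,ds,\qquad S_r(R)=\sup_{\mathcal E(\Pi)\le r}\Phi_\Pi(R).$$

The function $S_r$ is convex and has bounded differences $4/k$ on samples of size $k$. Consider an i.i.d. sample $X_1,\dots,X_k$ from $q$, with $k\ge m$, and independent uniform signs $\sigma_i$. Apply symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) for each $s$. They bound the mean of $S_r$ by

$$8\,\mathbb E\sup_{\mathcal E(\Pi)\le r}\left|\frac1k\sum_i\sigma_i(u_\Pi-u_\star)(X_i)\right|.\tag{11}$$

For $X\sim q$, write $y=\Pi_\star X$ and $\xi=X-y$. The density $q$ depends only on $y$. So, given $y$, the vector $\xi$ is uniform on a sphere of radius at most 1 in the $d'$-dimensional kernel of $\Pi_\star$. With $\Pi^\perp=I-\Pi$,

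$$(u_\Pi-u_\star)(X)=\langle\Pi^\perp y,\,y+2\xi\rangle-\|\Pi\xi\|^2.\tag{12}$$

Let $\Sigma=\mathbb Eyy^\top$, which is invertible on the range of $\Pi_\star$. Taking expectations in (12) gives

$$\|\Pi^\perp\Sigma^{1/2}\|_F^2=\mathcal E(\Pi)+\mathbb E\|\Pi\xi\|^2\le\mathcal E(\Pi)+K/d'.$$

The signed average of the first term in (12) is the Frobenius inner product of $\Pi^\perp\Sigma^{1/2}$ with

$$\frac1k\sum_i\sigma_i(y_i+2\xi_i)(\Sigma^{-1/2}y_i)^\top.$$

This matrix has expected squared Frobenius norm at most $4K/k$. The first term therefore contributes at most $2\sqrt{(r+K/d')K/k}$ to the expectation in (11).

The second term contributes at most $K\,\mathbb E\|k^{-1}\sum_i\sigma_i\xi_i\xi_i^\top\|_{\rm op}$. For a unit vector $v$, the variable $\sigma\langle v,\xi\rangle^2$ is centered and has subexponential norm at most $C/d'$ (Vershynin, 2018, Theorem 3.4.6). By Bernstein's inequality, its sample mean exceeds $(C/d')(\sqrt{x/k}+x/k)$ in absolute value with probability at most $2e^{-x}$. The unit sphere of $\ker\Pi_\star$ has a $1/4$-net of size at most $9^{d'}$, and the operator norm is at most twice the maximum of the absolute quadratic form on this net. A union bound and integration give

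$$\mathbb E\left\|\frac1k\sum_i\sigma_i\xi_i\xi_i^\top\right\|_{\rm op}\le C\left(\frac1{\sqrt{kd'}}+\frac1k\right).$$

Hence (11) is at most $C(\sqrt{r\varepsilon}+\varepsilon)$. For each integer $j\ge1$, Lemma 1 now gives $S_{j\varepsilon}(q_M)\le C\sqrt j\,\varepsilon$, except with probability $e^{-jt}$. These probabilities sum to at most $2e^{-t}$. Given $\Pi$, choose the smallest $j\ge1$ with $\mathcal E(\Pi)\le j\varepsilon$. We obtain, simultaneously for all $\Pi$,

$$\Phi_\Pi(q_M)\le C\sqrt{\varepsilon(\mathcal E(\Pi)+\varepsilon)}\le\tfrac12\mathcal E(\Pi)+C\varepsilon.\tag{13}$$

The convex function $R\mapsto\operatorname{dist}(R^{\Pi_\star},Q_G)$ has mean at most $k^{-1/2}$ and bounded differences $2/k$ on i.i.d. samples of size $k$. So, except with probability $e^{-t}$,

$$\operatorname{dist}(q_M^{\Pi_\star},Q_G)\le C\varepsilon.\tag{14}$$

**Step 3: The estimated subspace.** Bounds (10), (13) and (14) hold together with probability at least $1-5e^{-t}=1-\delta$. The projection $\widehat\Pi$ minimizes $\widetilde P_Mu_\Pi$, and each $u_\Pi$ is 1-Lipschitz. Hence $q_M(u_{\widehat\Pi}-u_\star)\le2w$.

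The part of $\Phi_\Pi(q_M)$ with $s\in[-1,0]$ equals $|(q_M-q)(u_\Pi-u_\star)|$. Thus $\mathcal E(\widehat\Pi)\le2w+\Phi_{\widehat\Pi}(q_M)$. By (13), both $\mathcal E(\widehat\Pi)$ and $\Phi_{\widehat\Pi}(q_M)$ are at most $C(w+\varepsilon)$. Lemma 5 and (14) now give

$$\begin{aligned}\operatorname{dist}(\widehat Q,Q_G)&\le\operatorname{dist}(\widehat Q,q_M^{\widehat\Pi})+\operatorname{dist}(q_M^{\widehat\Pi},q^{\widehat\Pi})+\operatorname{dist}(q^{\widehat\Pi},Q_G)\\&\le2w+\Phi_{\widehat\Pi}(q_M)+\operatorname{dist}(q_M^{\Pi_\star},Q_G)+2\mathcal E(\widehat\Pi)\\&\le C(w+\varepsilon).\end{aligned}$$

**Step 4: The score.** By the definition of $\widehat G$, we have $\operatorname{dist}(Q_{\widehat G},Q_G)\le2\operatorname{dist}(\widehat Q,Q_G)$. Proposition 2, (10) and $dD(\Theta)\ge1/\beta$ prove (4).

For (5), we have $m=h$. The condition $K^2\le\min(d,h)$ gives $K\le d/2$, so both terms involving $K$ in (4) are at most $\sqrt{2/h}$. With $c$ from Proposition 2, either $K\le cd$, or $K^2\le d<K/c$ and hence $K<1/c$. In both cases $L$ is bounded in terms of $\alpha,\beta$. Now apply (3). □

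### B.5 Proof of Theorem 3

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two data laws have Kullback–Leibler divergence at most $A$ and their scores differ by $2s$, then every estimator errs by at least $s$ with probability at least $e^{-A}/4$ under one of them. For $\delta\le1/8$, it suffices to have $A\le\frac13\log(1/\delta)$.

**Lemma 6 (Coupling concentrations).** Two von Mises–Fisher laws with the same mean direction and concentrations $\kappa,\kappa'$ can be coupled so that the angle between the two points is always at most $2|\kappa-\kappa'|/(d-1)$. Their divergence is at most $(\kappa-\kappa')^2/(d-1)$.

*Proof.* The coordinate $y=\langle\mu,x\rangle$ has density $f\propto e^{\kappa y}(1-y^2)^{(d-3)/2}$. Let $\bar y$ be its mean, and let $V(y)=\int_y^1(s-\bar y)f(s)\,ds\ge0$. Differentiation shows that

$$(1-y^2)f(y)-\tfrac{d-1}2V(y)=\int_y^1\left\{\tfrac{d-1}2(s+\bar y)-\kappa(1-s^2)\right\}f(s)\,ds.$$

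The left side vanishes at $y=\pm1$. The expression in braces is convex in $s$, negative at $-1$ and positive at $1$, so it changes sign exactly once. The left side therefore increases and then decreases, and is nonnegative. Thus

$$V(y)\le\frac{2(1-y^2)f(y)}{d-1}.$$

Any fixed quantile $y_\kappa$ satisfies $\partial_\kappa y_\kappa=V(y_\kappa)/f(y_\kappa)$, so $|\partial_\kappa\arccos y_\kappa|\le2/(d-1)$. Couple the two laws by using the same quantile and the same direction orthogonal to $\mu$.

Finally, $(\log Z_d)''(\kappa)=\operatorname{Var}(y)=\int_{-1}^1V\le2/(d-1)$. The divergence is the first-order Taylor remainder of $\log Z_d$, which gives the second claim. □

Take any $\Theta_0\in\mathcal T_K$ whose concentrations are at most $(\alpha+\beta)d/2$. Obtain $\Theta_1$ by adding $\epsilon d$ to each concentration, where $\epsilon$ is at most a small constant depending on $a_0,\alpha,\beta$. Then $\Theta_1\in\mathcal T_K$ and

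$$d\,|D(\Theta_0)-D(\Theta_1)|\ge\epsilon/\beta^2.$$

By Lemma 6 and convexity of the divergence, the two mixtures have divergence at most $2d\epsilon^2$. They also have a coupling $(\rho^0,\rho^1)$ of the form

$$\rho^0=e\cos\theta-f\sin\theta,\qquad\rho^1=e\cos\theta+f\sin\theta,$$

with random orthonormal $e,f$ and $0\le\theta\le2\epsilon$.

Divide the words into consecutive blocks of size $\Delta+1$, the last possibly shorter. Words in one block will share their direction, and different blocks will have independent directions. Assumption 2 then holds. Call a block *frequent* if it contains a word with count above $h$. By the definition of $h$, the number $h'$ of frequent blocks is at most $h+1$.

Under hypothesis $\iota\in\{0,1\}$, each frequent block draws a direction from $q_{\Theta_\iota}$, and all its occurrences equal that direction.

For the other blocks, put $\tau=4\epsilon/\sqrt{a_0^{-2}-1}\le1/2$. Draw independent signs $\sigma_1,\dots,\sigma_h$, shared by all blocks, with mean $-\tau$ under hypothesis 0 and mean $\tau$ under hypothesis 1. Each block independently draws $(e,f,\theta)$ from the coupling, and its words have occurrences

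$$x_{ij}=e\cos\varphi+\sigma_jf\sin\varphi,\qquad\varphi=\arctan(\tau^{-1}\tan\theta).$$

Given $(e,f,\theta)$, the occurrences of one word are independent with mean $(\cos\varphi/\cos\theta)\rho^\iota$. Since $\tan\theta\le4\epsilon$, we have $\cos\varphi\ge a_0$. So Assumption 1 holds, and $P=q_{\Theta_\iota}$.

The triples $(e,f,\theta)$ have the same law under both hypotheses. Each sign contributes divergence $\tau\log\frac{1+\tau}{1-\tau}\le4\tau^2$. By data processing, the divergence between the two data laws is at most

$$2h'd\epsilon^2+4h\tau^2.\tag{15}$$

Take $\epsilon=c\min\{1,\sqrt{\log(1/\delta)/(dh)}\}$. The two-point bound and $D\le1/(\alpha d)$ prove the first claim.

Now suppose all counts equal $n$, so that $h=\min\{n,\lfloor N/(\Delta+1)\rfloor\}$. Take $\epsilon=c\min\{1,\sqrt{\log(1/\delta)/h}\}$. If $h=n$, then $h'=0$, and (15) proves the claim. Otherwise there are at most $h+1$ blocks, and we let all directions be observed exactly. Use two fixed components with concentrations $\alpha d$ and $\beta d$. Give them weights $(1-\epsilon)/2$ and $(1+\epsilon)/2$ under one hypothesis, and exchange the weights under the other. The divergence is at most $4(h+1)\epsilon^2$, and the values of $dD$ differ by $\epsilon(1/\alpha-1/\beta)$. This proves the second claim. □

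**Regular models.** Choose $\Theta_0$ with positive weights and distinct $\eta_k=\kappa_k\mu_k$. A null vector of its Fisher information gives an identity $\sum_kp_k(x)e^{\langle\eta_k,x\rangle}=0$ on the sphere with affine $p_k$. Lemma 7 below forces every $p_k$ to vanish, so the information is nonsingular. By continuity, for small $\epsilon$ both $q_{\Theta_0}$ and $q_{\Theta_1}$ satisfy Assumption 3 on a common ball with common constants. This justifies the remark after Theorem 3.

### B.6 Proof of Theorem 4

Write $\eta_k=\kappa_k\mu_k$ and $Z(\eta)=Z_d(\|\eta\|)$. Constants may now depend on $d$.

**Lemma 7 (Exponential polynomials on the sphere).** Let $\zeta_1,\dots,\zeta_r\in\mathbb R^d$ be distinct, and let $p_1,\dots,p_r$ be polynomials. If $\sum_jp_j(x)e^{\langle\zeta_j,x\rangle}=0$ on $\mathbb S^{d-1}$, then $\|x\|^2-1$ divides every $p_j$.

*Proof.* For a dense set of orthonormal pairs $(e,f)$, the numbers $c_j=(\langle\zeta_j,e\rangle-\mathrm i\langle\zeta_j,f\rangle)/2$ are distinct. On the circle $x=e\cos\theta+f\sin\theta$, put $w=\exp(\mathrm i\theta)$. The identity becomes $\sum_jR_j(w)\exp(c_jw+\bar c_j/w)=0$ with Laurent polynomials $R_j$, and it extends analytically to all $w\ne0$.

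Let $w\to\infty$ along a ray on which the numbers $\operatorname{Re}(c_jw)$ are distinct. If some $R_j$ were nonzero, one term would dominate all the others, which is impossible. So each $p_j$ vanishes on a dense union of great circles, and hence on the sphere.

Division by $\|x\|^2-1$ leaves a remainder $A(x')+x_dA'(x')$, where $x'=(x_1,\dots,x_{d-1})$. Evaluating at $x_d=\pm\sqrt{1-\|x'\|^2}$ shows that $A=A'=0$. □

**Proof of (a).** We claim that there is an integer $n$ such that, for all $\Theta,\Theta'\in\mathcal T_K$,

$$|D(\Theta)-D(\Theta')|\le n\max_f|(q_\Theta-q_{\Theta'})f|,\tag{16}$$

where $f$ ranges over the monomials of degree at most $n$. Given (16), choose $\widehat\Theta\in\mathcal T_K$ to minimize $\max_f|(\widetilde P_M-q_{\widehat\Theta})f|$, with $M=h(\Delta+1)$. Lemma 1, Proposition 1 and (3) bound $\max_f|(\widetilde P_M-P)f|$ by $Ca_0^{-1}\sqrt{t/h}$ with probability at least $1-\delta$. Then $D(\widehat\Theta)$ satisfies (a).

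Suppose that (16) fails for every $n$, at a pair $\Theta_n,\Theta_n'$. From this pair form the signed measure

$$\Gamma_n=\sum_k\frac{\pi_k}{Z(\eta_k)}\delta_{\eta_k}-\sum_k\frac{\pi_k'}{Z(\eta_k')}\delta_{\eta_k'}.$$

Its atoms lie inside the closed ball $\mathcal B$ of radius $2\beta d$. Let $A_n$ be the largest absolute value of its moments of degree at most $2K-1$.

For any $2K$ points of $\mathcal B$ and any $f\in C^{2K-1}(\mathcal B)$, the Kergin interpolant is a polynomial of degree at most $2K-1$ that agrees with $f$ at those points. By the integral formula of Micchelli (1980), its coefficients are at most $C\|f\|_{C^{2K-1}}$, uniformly in the points. Hence $|\Gamma_nf|\le CA_n\|f\|_{C^{2K-1}}$. Apply this to a smooth function equal to $Z(\eta)/\|\eta\|$ for $\|\eta\|\ge\alpha d$. We get

$$0<|D(\Theta_n)-D(\Theta_n')|\le CA_n.\tag{17}$$

Pass to a subsequence along which the atoms converge and $\Gamma_n/A_n$ converges weak-* in the dual of $C^{2K-1}(\mathcal B)$. The limit $\Lambda$ is nonzero, because one of its moments has absolute value 1. It has finite support, so $\Lambda f=\sum_j(p_j(\partial)f)(\zeta_j)$ for distinct points $\zeta_j$ and polynomials $p_j$.

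The functions $(q_{\Theta_n}-q_{\Theta_n'})(x)/A_n=\Gamma_n(e^{\langle\cdot,x\rangle})/A_n$ converge boundedly on the sphere to $\sum_jp_j(x)e^{\langle\zeta_j,x\rangle}$. By (17) and the failure of (16), this limit is orthogonal to all monomials, so it vanishes on the sphere. Lemma 7 gives $p_j=(\|x\|^2-1)\,\tilde p_j$ for some polynomials $\tilde p_j$.

Since $K\le d$, there is an affine function $\ell_n$ with unit gradient that vanishes at all the $\eta_k$ of $\Theta_n$. Then $\ell_n^2\Gamma_n\le0$. Along a further subsequence, $\ell_n$ converges to an affine function $\ell$ with unit gradient $v$. The distribution $\ell^2\Lambda$ is nonpositive and is therefore a measure. Its polynomial at $\zeta_j$ is $(\ell(\zeta_j)+\partial_v)^2p_j$, which must then be a nonpositive constant. There are two cases.

- If $\ell(\zeta_j)\ne0$, the operator preserves degree. So $p_j$ is constant and $\tilde p_j=0$.
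- If $\ell(\zeta_j)=0$, then $p_j$ has degree at most two in the coordinate along $v$. So $\tilde p_j$ does not depend on that coordinate, and $2\tilde p_j=\partial_v^2p_j$ is a nonpositive constant.

Thus each $\tilde p_j$ is a nonpositive constant. The same argument with the atoms of $\Theta_n'$ shows that each is nonnegative. Hence $\Lambda=0$, a contradiction.

**Proof of (b).** Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centered at the origin. Their average is 0, and the average of $v_jv_j^\top$ is $I/d$. Let $\Theta_0$ be a single component with natural parameter $\eta$, where $\kappa=\|\eta\|\in(\alpha d,\beta d)$. Let $\Theta_1$ have natural parameters $\eta+\epsilon v_j$ and weights proportional to $Z(\eta+\epsilon v_j)$. Since $K\ge d+1$, both belong to $\mathcal T_K$ for small $\epsilon$.

The ratio $q_{\Theta_1}/q_{\Theta_0}$ is proportional to

$$\frac1{d+1}\sum_je^{\epsilon\langle v_j,x\rangle}=1+\frac{\epsilon^2}{2d}+O(\epsilon^3),$$

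uniformly on the sphere. Both densities integrate to one, so the ratio is $1+O(\epsilon^3)$ and the divergence is $O(\epsilon^6)$. On the other hand, Taylor expansion gives

$$D(\Theta_1)-D(\Theta_0)=\frac{\sum_jZ(\eta+\epsilon v_j)/\|\eta+\epsilon v_j\|}{\sum_jZ(\eta+\epsilon v_j)}-\frac1\kappa=\frac{\epsilon^2}{2d\kappa^3}\left(3-d-\frac{2\kappa Z_d'(\kappa)}{Z_d(\kappa)}\right)+O(\epsilon^3).$$

By (7), $\kappa Z_d'(\kappa)/Z_d(\kappa)$ is strictly increasing, so we can choose $\kappa$ to make the leading coefficient nonzero. Let the $N$ directions be independent, and let every occurrence equal its word's direction. With $\epsilon=cN^{-1/6}$, the total divergence is at most $\log2$, while the scores differ by at least $c'N^{-1/3}$. The two-point bound completes the proof. □
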